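# The Best Simple Models of a VAR(1) Are Markovian

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent forecasts an $n$-dimensional stationary process with non-singular innovations. She uses the linear-Gaussian model with $d\le n$ states, and independent state and observation noises, that is closest to the truth in Kullback–Leibler divergence rate. Molavi (2022) solves this problem for $d=1$. For $d>1$ he restricts the agent to Markovian models, assumes a symmetric lag-one autocovariance, and asks whether the restriction is without loss under exponential ergodicity. I show that exponential ergodicity does not suffice for any $d\ge2$. In contrast, if the truth is a first-order vector autoregression, then for every $d$ the best models exist, are all Markovian, and solve an explicit determinant problem. No symmetry is needed. This follows from an inequality for general true processes, which bounds the gain from non-Markovian models with a sharp constant. I also extend Molavi's one-state forecast formula and variance-matching theorem to every $d$.

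## 1 Introduction

A forecaster who can keep track of only a few state variables must decide what to store in them. She can store summaries of today's data, or she can accumulate information over time. The choice determines whether her expectations depend on history, and so whether they add state variables to the economy she lives in.

Molavi (2022) studies an agent who uses a *pseudo-true* $d$-state model, one that minimizes the Kullback–Leibler divergence rate from the true process. For $d=1$, he characterizes her forecasts (his Theorem 2) and shows that she gets the variance of the data right (Theorem 3). He also shows that her model is Markovian if the truth is exponentially ergodic (Theorem 4). For $d>1$, his Theorem 5 *assumes* that her model is Markovian and that the true lag-one autocovariance is symmetric. He leaves open whether exponential ergodicity justifies the first assumption.

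This paper treats the unrestricted problem. Throughout, the true innovations are non-singular and $d$ is at most the number of observables. The main result, Theorem 3, associates an explicit Markovian $d$-state model with any given $d$-state model. The loss of fit is at most a number $\mathcal M_d$, which measures how much lags beyond the first help to predict the true process. This bound can be attained. Every pseudo-true model also lies within distance $3\sqrt{\mathcal M_d}$ of a Markovian one, in a Hellinger metric on predictive distributions.

For a first-order vector autoregression, or VAR(1), $\mathcal M_d=0$. The pseudo-true models are then exactly the best Markovian ones (Theorem 4). This is not automatic. A projection of a VAR(1) is generally not a VAR(1), so an agent who follows a fixed set of $d$ indices may gain by filtering their history. The theorem shows that she does at least as well by choosing different indices and ignoring their history.

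Three further results complete the picture. Theorems 1 and 2 extend Molavi's forecast formula and variance identity to every $d$, for general true processes. Proposition 2 answers his question, as posed, in the negative. Finally, Section 4 shows that his persistence-bias and comovement results hold for unrestricted agents when the truth is a VAR(1) with symmetric lag-one autocovariance, and can fail without symmetry.

**Related Literature.** The framework is that of Molavi (2022), whose normal form for the Kalman filter I use in Theorem 1. Molavi, Tahbaz-Salehi, and Vedolin (2024) apply a related framework to asset prices. Molavi's online appendix obtains the Markov property for a VAR(1) when $d=1$ and the transition matrix satisfies a norm condition. Theorem 4 removes both requirements. It does not subsume his Theorem 4, which for $d=1$ also covers some processes that are not VAR(1).

The determinant criterion below is the objective of dynamical components analysis with window length one (Clark, Livezey, and Bouchard, 2019). Those authors relate it to canonical correlations and note that it becomes an eigenvalue problem under time reversibility. They present it as an alternative to fitting a state-space model. Theorem 4 shows that, for a VAR(1), the two population problems select the same components. For finite Markov chains, Deng, Mehta, and Meyn (2011) and Geiger et al. (2015) connect Kullback–Leibler aggregation to mutual information. Proposition 1 is a Gaussian counterpart of that connection. The contribution here is the comparison with models that have hidden states. One step in it uses the variational bound on mutual information of Barber and Agakov (2003).

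**Outline.** Section 2 sets up the problem. Section 3 characterizes pseudo-true models. Section 4 draws implications for behavior, and Section 5 concludes. Proofs are in the appendix.

## 2 Framework

### 2.1 Environment

The observable $y_t\in\mathbb R^n$ follows a mean-zero process $\mathbb P$ with expectation operator $\mathbb E$. As in Molavi (2022), $\mathbb P$ is stationary, ergodic, and purely non-deterministic, with finite second moments and finite entropy rate. It need not be Gaussian. Write $y^t=(y_t,y_{t-1},\dots)$ and $\Gamma_l=\mathbb E[y_ty_{t-l}']$.

Let $\Sigma_1$ and $\Sigma_\infty$ be the error variances of the best linear predictors of $y_t$ given $y_{t-1}$ and given $y^{t-1}$, respectively. I assume throughout that $\Sigma_\infty\succ0$, so that $\Gamma_0\succ0$. The true process is a *VAR(1)* if $\Sigma_1=\Sigma_\infty$. Equivalently, $y_t-\Gamma_1\Gamma_0^{-1}y_{t-1}$ is uncorrelated with $y^{t-1}$.

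Define
$$F=\Gamma_0^{-1/2}\Gamma_1\Gamma_0^{-1/2},\qquad C_l=\tfrac12\Gamma_0^{-1/2}(\Gamma_l+\Gamma_l')\Gamma_0^{-1/2}.$$
Since $\Sigma_1\succ0$, the spectral norm of $F$ is less than one. The process is *exponentially ergodic* if $\rho(C_l)\le\rho(C_1)^l$ for all $l\ge1$, where $\rho$ is the spectral radius.

### 2.2 Simple Models

Fix $1\le d\le n$. A *$d$-state model* $\theta=(A,B,Q,R)$ is the stationary process
$$z_t=Az_{t-1}+w_t,\qquad y_t=B'z_t+v_t. \tag{1}$$
Here $z_t\in\mathbb R^d$ and $\rho(A)<1$. The noises $w_t\sim\mathcal N(0,Q)$ and $v_t\sim\mathcal N(0,R)$ are mutually independent i.i.d. sequences, with $Q\succ0$ and $R\succeq0$. This is Molavi's definition. Allowing correlated noises would give a larger class, which I do not study.

I identify models that imply the same law for the observable. The predictive density of $\theta$ is $f^\theta(y_t\mid y^{t-1})$, and its forecasts are $E^\theta_t[\cdot]$. A model is *Markovian* if its predictive density depends on the past only through $y_{t-1}$.

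### 2.3 The Notion of Fit

Models with a singular variance have infinite Kullback–Leibler divergence rate (KLDR) from $\mathbb P$. Let $\Theta_d$ be the set of the remaining $d$-state models. For these, Molavi (2022, proof of Theorem 1) shows that
$$\mathrm{KLDR}(\theta)=\text{constant}-\mathbb E\log f^\theta(y_t\mid y^{t-1}).$$
The *gain* $G(\theta)$ is the KLDR of the i.i.d. $\mathcal N(0,\Gamma_0)$ model minus that of $\theta$. It depends on $\mathbb P$ only through the autocovariances.

A model is *pseudo-true* if it maximizes $G$ over $\Theta_d$. It is *pseudo-true Markovian* if it maximizes $G$ over the Markovian members of $\Theta_d$.

## 3 Characterization of Pseudo-True Models

### 3.1 Pseudo-True $d$-State Models

Call a triple $(A,D,p)$ *admissible* if:

- $D$ is a $d\times d$ diagonal matrix with entries in $[0,1]$;
- $A$ is a $d\times d$ matrix with $\rho(A)<1$ and $A\eta A'\prec I$, where $\eta=I-D^2$;
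- $p$ is an $n\times d$ matrix of rank $d$.

With $q=\Gamma_0p(p'\Gamma_0p)^{-1}$, define the model
$$\theta(A,D,p)=\big(A,\;Dq',\;I-A\eta A',\;q\eta q'+\Gamma_0-qp'\Gamma_0\big).$$

**Theorem 1.** *The pseudo-true $d$-state models are exactly the models $\theta(A,D,p)$ for which $(A,D,p)$ maximizes*
$$\log\det(p'\Gamma_0p)-\mathbb E\Big\|p'y_{t+1}-DA\sum_{\tau\ge0}(\eta A)^\tau Dp'y_{t-\tau}\Big\|^2 \tag{2}$$
*over admissible triples. Their forecasts at horizon $s\ge1$ are*
$$E_t^\theta[y_{t+s}]=qDA^s\sum_{\tau\ge0}(\eta A)^\tau Dp'y_{t-\tau}. \tag{3}$$

For $d=1$, maximizing (2) over $p$ gives the eigenvalue problem of Molavi's Theorem 2. For every $d$, the agent follows $d$ indices $p'y_t$, and she forecasts everything else through its true regression on those indices. Theorem 1 does not assert that the maximum is attained.

**Theorem 2.** *Every pseudo-true $d$-state model satisfies $E^\theta[y_ty_t']=\Gamma_0$.*

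The reason is that $\Theta_d$ is closed under small exponential tilts by $\sum_ty_t'Hy_t$. The usual moment-matching argument for exponential families then applies, even when $R$ is singular.

### 3.2 Pseudo-True Markovian Models

A *frame* is an $n\times d$ matrix $U$ with $U'U=I$. It defines components $x_t=U'\Gamma_0^{-1/2}y_t$, whose lag-one autocovariance is $X=U'FU$. Let
$$\theta_U=\big(X,\;U'\Gamma_0^{1/2},\;I-XX',\;\Gamma_0^{1/2}(I-UU')\Gamma_0^{1/2}\big).$$
This Markovian model fits a VAR(1) to $x_t$ and treats the remaining components as white noise. Its forecasts and gain are
$$E_t^{\theta_U}[y_{t+s}]=\Gamma_0^{1/2}UX^sU'\Gamma_0^{-1/2}y_t, \tag{4}$$
$$G(\theta_U)=\mathcal I(U)\equiv-\tfrac12\log\det(I-XX').$$
Call a frame *optimal* if it maximizes $\mathcal I$. Optimal frames exist by compactness.

**Proposition 1.** *The pseudo-true Markovian $d$-state models are exactly the models $\theta_U$ with $U$ optimal. Moreover:*

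*(a) If $d=1$, the optimal frames are the unit eigenvectors of $C_1$ whose eigenvalues are largest in magnitude.*

*(b) Suppose $FF'=F'F$, and $F$ has a real $d$-dimensional invariant subspace carrying $d$ eigenvalues of largest modulus. Then the optimal frames are the orthonormal bases of such subspaces. Both conditions hold if $\Gamma_1$ is symmetric.*

### 3.3 The Value of Memory

I now compare arbitrary models with Markovian ones. Let $\lambda_1\ge\dots\ge\lambda_n\ge1$ be the eigenvalues of $\Sigma_\infty^{-1}\Sigma_1$, and set
$$\mathcal M_d=\tfrac12\sum_{i=1}^d\log\lambda_i .$$
Define the distance between two models by
$$\operatorname{dist}(\theta,\tilde\theta)^2=\mathbb E\int\Big(\sqrt{f^\theta(y\mid y^{t-1})}-\sqrt{f^{\tilde\theta}(y\mid y^{t-1})}\Big)^2dy .$$
In this definition the history is drawn from the Gaussian process with the true autocovariances.

**Theorem 3 (Markovian approximation).** *For every $\theta\in\Theta_d$ there is a frame $U$ such that*
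$$\Delta\equiv\mathrm{KLDR}(\theta)-\mathrm{KLDR}(\theta_U)+\mathcal M_d\ge0$$
*and*
$$\operatorname{dist}(\theta,\theta_U)\le2\sqrt\Delta+\sqrt{\mathcal M_d}.$$
*Consequently:*

*(a) $\displaystyle\max_U\mathcal I(U)\le\sup_{\theta\in\Theta_d}G(\theta)\le\max_U\mathcal I(U)+\mathcal M_d$.*

*(b) If $\theta$ is pseudo-true, then $\operatorname{dist}(\theta,\theta_U)\le3\sqrt{\mathcal M_d}$, and $\mathcal I(U)$ is within $\mathcal M_d$ of its maximum.*

The frame is explicit. Run the Kalman filter of $\theta$ on the true data, and regress the filtered state on the current observable. The fitted values give the components that $\theta_U$ tracks. They generally differ from the indices followed by $\theta$. Example 1 below attains the upper bound in (a) with $\mathcal M_d>0$.

**Theorem 4.** *Suppose the true process is a VAR(1). For every $d\le n$, pseudo-true $d$-state models exist, and they are exactly the models $\theta_U$ for which the frame $U$ minimizes*
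$$\det\big(I-U'FUU'F'U\big).$$
*In particular, every pseudo-true $d$-state model is Markovian, with forecasts given by (4).*

Combining Theorem 4 with Proposition 1 gives Molavi's closed form for an unrestricted agent.

**Corollary 1.** *Suppose the true process is a VAR(1), and either $d=1$ or $\Gamma_1$ is symmetric. Every pseudo-true $d$-state model has forecasts*
$$E_t^\theta[y_{t+s}]=\sum_{i=1}^da_i^s\,\Gamma_0^{1/2}u_iu_i'\Gamma_0^{-1/2}y_t,$$
*where $a_1,\dots,a_d$ are $d$ eigenvalues of $C_1$ of largest magnitude and $u_1,\dots,u_d$ are corresponding orthonormal eigenvectors.*

### 3.4 Exponential Ergodicity

**Proposition 2.** *For every $n>d\ge2$ there is an exponentially ergodic Gaussian process, with symmetric autocovariances, for which pseudo-true $d$-state models exist and none is Markovian.*

The following example proves the proposition.

**Example 1.** Let the coordinates of $y_t$ be independent Gaussian processes with unit variance.

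- The first $d-1$ are AR(1) with coefficient $1/2$.
- Coordinate $d$ is an AR(1) plus white noise, with autocorrelation $2^{-l-1}$ at lag $l\ge1$.
- The others are AR(1) with coefficient $1/8$.

Then $\rho(C_l)=2^{-l}$, so the process is exponentially ergodic. By Proposition 1(b), optimal frames span the first $d$ coordinates. Only coordinate $d$ contributes to $\mathcal M_d$, and its contribution is positive because it is not an AR(1).

Consider the $d$-state model that is correct about the first $d$ coordinates and treats the others as standard white noise. Its gain is $\max\mathcal I+\mathcal M_d$. By Theorem 3(a) it is pseudo-true, and by Proposition 1 it strictly beats every Markovian model.

Example 1 exploits the fact that exponential ergodicity constrains only the most persistent component. The next example shows that imposing fast decay on every component does not help.

**Example 2.** Let $2\le d\le n$ and $y_{it}=\epsilon_{it}+0.9\,\epsilon_{i,t-1}$, with independent standard normal shocks. All autocovariances beyond lag one vanish, and $F=aI$ with $a=0.9/1.81<1/2$. The best Markovian gain is $-\frac d2\log(1-a^2)$.

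Two states represent the first coordinate exactly. Take $z_{1t}=w_{1t}$, $z_{2t}=z_{1,t-1}+w_{2t}$, and $y_{1t}=z_{1t}+z_{2t}$, with $Q=\operatorname{diag}(0.9,0.01)$. Use the other $d-2$ states to fit AR(1) models to $d-2$ other coordinates. The resulting gain exceeds the best Markovian gain by
$$\tfrac12\log\big(1.81(1-a^2)^2\big)>\tfrac12\log\big(1.81\cdot\tfrac9{16}\big)>0 .$$
Hence no Markovian model is pseudo-true.

## 4 Behavioral Implications

Following Molavi (2022), let agent $j$ use a pseudo-true $d_j$-state model and take the action $\sum_{s\ge1}c_{js}'E_{jt}[y_{t+s}]$, with absolutely summable coefficients. Order the eigenvectors $u_i$ of $C_1$ by decreasing magnitude of their eigenvalues. The *$i$th most persistent component* of the observable is $u_i'\Gamma_0^{-1/2}y_t$. Theorem 4 and Corollary 1 give the following.

**Corollary 2.** *If the true process is a VAR(1), agent $j$'s action is a linear function of $d_j$ linear combinations of the current observable. Suppose also that $\Gamma_1$ is symmetric and the eigenvalues of $C_1$ have distinct magnitudes. Then these combinations are the $d_j$ most persistent components, so all actions load on $\max_jd_j$ common factors.*

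For such processes, persistence bias and comovement follow from the bound on the number of states alone. Symmetry, however, cannot be dropped.

**Example 3.** Consider a VAR(1) with $\Gamma_0=I$ and
$$F=\begin{pmatrix}a&0&0\\0&0&-r\\0&r&0\end{pmatrix},\qquad0<a<r<1 .$$
Here $C_1=\operatorname{diag}(a,0,0)$ and $\rho(C_2)=r^2$, so the process is not exponentially ergodic. Theorem 4 and Proposition 1 still apply.

A one-state agent tracks $y_{1t}$, the most persistent component. A two-state agent tracks the cycle $(y_{2t},y_{3t})$ and treats $y_{1t}$ as white noise. The more sophisticated agent thus ignores the only variable that the simpler agent uses. Their actions are uncorrelated at all leads and lags, whatever their preferences.

## 5 Conclusion

When the truth is a VAR(1) with non-singular innovations, the best simple models do not use lagged data. For other processes, the gain from non-Markovian models is at most $\mathcal M_d$. I do not give a closed form for optimal frames beyond the cases in Proposition 1, nor a necessary and sufficient condition for Markovian optimality at a given $d$.

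## Appendix: Proofs

### Preliminaries

All the statements depend on $\mathbb P$ only through its autocovariances, and they are preserved by the change of variable $y_t\mapsto\Gamma_0^{-1/2}y_t$. I therefore take $\mathbb P$ to be Gaussian with $\Gamma_0=I$.

Write $\phi$ for the standard normal density in any dimension, $g$ for conditional densities under $\mathbb P$, and $\mathrm{MI}$ for mutual information under $\mathbb P$. Then
$$G(\theta)=\mathbb E\log\frac{f^\theta(y_t\mid y^{t-1})}{\phi(y_t)}.$$
Given a frame $U$, complete it to an orthogonal matrix $(U\;U_\perp)$, and put $x_t=U'y_t$ and $x_t^\perp=U_\perp'y_t$.

**The Kalman filter.** Fix $\theta\in\Theta_d$. Since $\operatorname{Var}^\theta(z_t\mid y^{t-1})\succeq Q\succ0$, a change of basis for the state makes this variance equal to $I$. The predictive variance of $y_t$ is then $\Sigma=B'B+R$. It is non-singular, because its kernel $\ker B\cap\ker R$ is also the kernel of $\operatorname{Var}^\theta(y_t)$.

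Let
$$V=\operatorname{Var}^\theta(z_t\mid y^t)=I-B\Sigma^{-1}B',\qquad\text{so that }0\preceq V\preceq I.$$
The predicted state $r_t=E^\theta_{t-1}[z_t]$ and the filtered state $\hat z_t=E_t^\theta[z_t]$ satisfy the standard equations (Anderson and Moore, 1979)
$$\hat z_t=Vr_t+B\Sigma^{-1}y_t,\qquad r_{t+1}=A\hat z_t,\qquad AVA'+Q=I. \tag{5}$$
The predictive law of $y_t$ is $\mathcal N(B'r_t,\Sigma)$.

Because $AV^2A'\preceq AVA'\prec I$, we have $\|AV\|<1$. Thus $r_t$ and $\hat z_t$ are linear filters of the observable with geometrically decaying coefficients. In particular, they are well defined and stationary under $\mathbb P$.

**Lifts.** Take a frame $U$ and a $d$-state model for $x_t$ with non-singular variance. Its *lift* is the model for $y_t$ in which $x_t$ follows the given model and $\{x_t^\perp\}$ is an independent i.i.d. standard normal sequence. Every lift belongs to $\Theta_d$.

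**Lemma A.1.** *For every $\theta\in\Theta_d$ there is a frame $U$ such that the lift $\bar\theta$ of the $\theta$-law of $\{x_t\}$ satisfies $G(\bar\theta)\ge G(\theta)$, with equality only if $\bar\theta=\theta$. If $\theta$ is Markovian, so is $\bar\theta$.*

*Proof.* Let $\Gamma^\theta=\operatorname{Var}^\theta(y_t)$, and choose $U$ whose range contains that of $(\Gamma^\theta)^{-1}B'$. Put
$$\Pi=U_\perp'\Gamma^\theta U(U'\Gamma^\theta U)^{-1},\qquad e_t=x_t^\perp-\Pi x_t.$$
Since $B'=\Gamma^\theta Uc$ for some matrix $c$, we have $(U_\perp'-\Pi U')B'=0$. Under $\theta$, therefore, $e_t$ is a linear function of $v_t$ and is independent of $y_s$ for $s\ne t$. It is uncorrelated with $x_t$ by the choice of $\Pi$. So $\{e_t\}$ is i.i.d. and independent of $\{x_t\}$, and
$$f^\theta(y_t\mid y^{t-1})=f^\theta(x_t\mid x^{t-1})\,f^\theta(x_t^\perp\mid x_t).$$

Under $\mathbb P$, the conditional density of $x_t^\perp$ given $x_t$ is $\phi$. Hence
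$$G(\bar\theta)-G(\theta)=\mathbb E\,\mathrm{KL}\big(\phi\,\|\,f^\theta(\cdot\mid x_t)\big)\ge0.$$
Equality forces $\Pi=0$ and $\operatorname{Var}^\theta(e_t)=I$, that is, $\theta=\bar\theta$.

Finally, if $\theta$ is Markovian, then $E^\theta[x_t\mid x^{t-1}]=E^\theta[x_t\mid x_{t-1},e_{t-1}]=E^\theta[x_t\mid x_{t-1}]$. So $\bar\theta$ is Markovian. ∎

### Proof of Theorem 1

By Lemma A.1, the pseudo-true models are exactly the maximizers of $G$ among lifts.

Take a $d$-state model for $U'y_t$, normalized as in (5), so that $B$ is $d\times d$. Following Molavi (2022), take a singular value decomposition $\Sigma^{-1/2}B'=O_1DO_2'$. The entries of $D$ lie in $[0,1]$ because $V\succeq0$. Replace the state by $O_2'z_t$, and set $p'=O_1'\Sigma^{-1/2}U'$.

In these coordinates, $p'y_t$ equals $Dz_t$ plus noise of variance $\eta=I-D^2$. Also $V=\eta$ and $Q=I-A\eta A'$. So $(A,D,p)$ is admissible. Since $qp'=UU'$, the lift is $\theta(A,D,p)$.

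Conversely, every admissible triple defines a lift of this form. The matrix $I$ solves its Riccati equation, and it is stabilizing because $\|A\eta\|<1$. The stabilizing solution is unique, so $I$ is the state prediction variance.

For this model, (5) reads $\hat z_t=\eta A\hat z_{t-1}+Dp'y_t$, which gives (3). The predictive law of $p'y_{t+1}$ is $\mathcal N(DA\hat z_t,I)$, whereas its true marginal law is $\mathcal N(0,p'p)$. Thus $2G-d$ equals (2). ∎

### Proof of Theorem 2

I use the matrix Fejér–Riesz theorem in the following form (see Hannan, 1970). A matrix trigonometric polynomial of degree at most one, with real coefficients and positive definite at every frequency, can be written as
$$(K_0-K_1e^{-i\omega})^*(K_0-K_1e^{-i\omega}),$$
with $K_0,K_1$ real and $\det(K_0-K_1z)\ne0$ for $|z|\le1$.

Let $\theta$ be pseudo-true. Its spectral density is $S=Z+R$, where
$$Z=B'S_zB,\qquad S_z(\omega)^{-1}=(I-Ae^{-i\omega})^*Q^{-1}(I-Ae^{-i\omega}).$$
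The normalization is such that $\operatorname{Var}^\theta(y_t)=\int_{-\pi}^\pi S\,d\omega/2\pi$. Since $\ker B\cap\ker R=\{0\}$, $S$ is positive definite at every frequency.

Let $H$ be a small real symmetric matrix, and put $T=(I+RH)^{-1}$. Then $HT$ is symmetric and $HTR+T'=I$. It follows that
$$I+SH=(I+ZHT)T^{-1},\qquad S=(I+ZHT)R+ZT'.$$
Therefore
$$(S^{-1}+H)^{-1}=TR+T(I+ZHT)^{-1}ZT'=TR+TB'\big(S_z^{-1}+BHTB'\big)^{-1}BT'.$$

For small $H$, the matrix $TR=R^{1/2}(I+R^{1/2}HR^{1/2})^{-1}R^{1/2}$ is positive semidefinite, and the Fejér–Riesz theorem applies to $S_z^{-1}+BHTB'$. Hence $(S^{-1}+H)^{-1}$ is the spectral density of
$$\theta_H=\big(K_0^{-1}K_1,\;BT',\;(K_0'K_0)^{-1},\;TR\big)\in\Theta_d .$$

Let $S_0$ be the true spectral density. By the Kolmogorov–Szegő formula,
$$2G(\theta)=\text{constant}+\int_{-\pi}^\pi\big[\log\det S^{-1}-\operatorname{tr}(S^{-1}S_0)\big]\frac{d\omega}{2\pi}.$$
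Consequently,
$$2G(\theta_H)-2G(\theta)=\int_{-\pi}^\pi\log\det(I+SH)\frac{d\omega}{2\pi}-\operatorname{tr}(H\Gamma_0).$$
This has a local maximum at $H=0$. Setting its derivative to zero gives $\operatorname{tr}\big(H(\operatorname{Var}^\theta(y_t)-\Gamma_0)\big)=0$ for every symmetric $H$. ∎

### Proof of Proposition 1

By Lemma A.1, it suffices to consider Markovian lifts. A Markovian lift with frame $U$ has gain
$$\mathbb E\log\frac{f^\theta(x_t\mid x_{t-1})}{\phi(x_t)}=\mathrm{MI}(x_t;x_{t-1})-\mathbb E\,\mathrm{KL}\big(g(\cdot\mid x_{t-1})\,\|\,f^\theta(\cdot\mid x_{t-1})\big).$$
The true conditional law is $\mathcal N(Xx_{t-1},I-XX')$. So the first term is $\mathcal I(U)$, and the second vanishes exactly when the lift is $\theta_U$. This proves the first claim.

Part (a) follows from $u'Fu=u'C_1u$.

For part (b), note that $\mathcal I(U)$ is strictly increasing in each singular value of $X$, and
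$$\sigma_i(X)\le\sigma_i(FU)\le\sigma_i(F),\qquad i\le d.$$
The restriction of a normal matrix to an invariant subspace is normal, so its singular values are the moduli of its eigenvalues. The subspaces in the statement therefore attain all these bounds.

Any optimal frame must then attain them too. In particular, $U'FU$ and $FU$ have the same Frobenius norm, which forces $FU=UX$. So the range of $U$ is invariant and carries $d$ eigenvalues of largest modulus. ∎

### Proof of Theorem 3

Let $h(\pi,\tilde\pi)=\|\sqrt\pi-\sqrt{\tilde\pi}\|_{L^2}$ be the Hellinger distance. I use the standard inequality $h(\pi,\tilde\pi)^2\le\mathrm{KL}(\pi\|\tilde\pi)$. Normalize $\theta$ as in (5).

**Step 1: the frame.** Define
$$\xi_t=\mathbb E[\hat z_t\mid y_t],\qquad\nu_t=\hat z_t-\xi_t .$$
The vector $\xi_t\in\mathbb R^d$ is a time-invariant linear function of $y_t$. Choose a frame $U$ such that $\xi_t$ is a linear function of $x_t=U'y_t$.

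Write $r_t=L\zeta_t$, where $L$ has full column rank and $\zeta_t$ is standard normal under $\mathbb P$. If $r_t=0$, then $\zeta_t$ is empty and all its densities below equal one. Since $\Sigma_\infty\succ0$, the pair $(\zeta_t,y_t)$ has a non-singular Gaussian law.

**Step 2: the gain is at most $\mathrm{MI}(x_t;\zeta_t)$.** In this step I drop the subscript $t$. Consider the joint density
$$\pi_0(\zeta,y)=\phi(\zeta)\,\mathcal N(y;B'L\zeta,\Sigma).$$
Under $\pi_0$, the law of $\zeta$ given $y$ is $\mathcal N(\mu_0,\Lambda^{-1})$, where
$$\Lambda=I+L'B\Sigma^{-1}B'L,\qquad\mu_0=\Lambda^{-1}L'B\Sigma^{-1}y .$$
Let $m=\mathbb E[\zeta\mid y]$ be the true conditional mean, and let $W=L'VL\succeq0$. Taking conditional expectations in (5) gives
$$L'\xi=Wm+\Lambda\mu_0 .$$
Therefore
$$\mu_1\equiv(\Lambda+W)^{-1}(Wm+\Lambda\mu_0) \tag{6}$$
is a function of $x$ alone. This is the key point: moving $\mu_0$ toward the true conditional mean produces a statistic that the Markovian model tracks.

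Define three more joint densities:
$$\pi_1=\phi(y)\,\mathcal N(\zeta;\mu_0,\Lambda^{-1}),\qquad\pi_2=\phi(y)\,\mathcal N(\zeta;\mu_1,\Lambda^{-1}),\qquad\pi_3=\phi(y)\,g(\zeta\mid x).$$
For $i=1,2,3$, let $\delta_i=\mathbb E\log(\pi_i/\pi_{i-1})$, with the expectation taken under the true law of $(\zeta,y)$. We have
$$\mathbb E\log\frac{\pi_0}{\phi(\zeta)\phi(y)}=G(\theta),\qquad\mathbb E\log\frac{\pi_3}{\phi(\zeta)\phi(y)}=\mathrm{MI}(x;\zeta).$$
Hence
$$\delta_1+\delta_2+\delta_3=\mathrm{MI}(x;\zeta)-G(\theta). \tag{7}$$
I claim that
$$\delta_i\ge\mathrm{KL}(\pi_i\|\pi_{i-1})\ge0,\qquad i=1,2,3. \tag{8}$$

The ratio $\pi_1/\pi_0$ depends only on $y$, which has its true law under $\pi_1$. By (6), the ratio $\pi_3/\pi_2$ depends only on $(\zeta,x)$, which has its true law under $\pi_3$. So the first inequality in (8) is an equality for $i=1$ and $i=3$.

For $i=2$, put
$$b=\Lambda^{1/2}(\mu_0-m),\qquad K=\Lambda^{1/2}(\Lambda+W)^{-1}\Lambda^{1/2}.$$
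Then $0\preceq K\preceq I$, and (6) gives $\Lambda^{1/2}(\mu_1-m)=Kb$. Since $\zeta-m$ is orthogonal to functions of $y$,
$$\delta_2=\tfrac12\mathbb E\big[b'(I-K^2)b\big]\ge\tfrac12\mathbb E\big[b'(I-K)^2b\big]=\mathrm{KL}(\pi_2\|\pi_1).$$
This proves (8).

**Step 3: from the predicted state to the lagged components.** By (5), $r_t=A(\xi_{t-1}+\nu_{t-1})$. So $\zeta_t$ is a function of $(x_{t-1},\nu_{t-1})$. Consider the predictive densities
$$k_1=g(x_t\mid\zeta_t)\,\phi(x_t^\perp),\qquad k_2=g(x_t\mid x_{t-1},\nu_{t-1})\,\phi(x_t^\perp),\qquad k_3=g(x_t\mid x_{t-1})\,\phi(x_t^\perp).$$
The last is the predictive density of $\theta_U$. Set
$$\delta_4=\mathbb E\,\mathrm{KL}(k_2\|k_1)=\mathrm{MI}(x_t;x_{t-1},\nu_{t-1})-\mathrm{MI}(x_t;\zeta_t),$$
$$\delta_5=\mathbb E\,\mathrm{KL}(k_2\|k_3)=\mathrm{MI}(x_t;x_{t-1},\nu_{t-1})-\mathcal I(U).$$
Both are non-negative. Together with (7), they give
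$$\delta_1+\delta_2+\delta_3+\delta_4=\mathcal I(U)-G(\theta)+\delta_5. \tag{9}$$

**Step 4: $\delta_5\le\mathcal M_d$.** Let $\varepsilon_t=y_t-Fy_{t-1}$. Both $\nu_{t-1}$ and $\varepsilon_t$ are uncorrelated with $y_{t-1}$, so the pair is independent of $y_{t-1}$. By the chain rule and data processing,
$$\delta_5=\mathrm{MI}(\nu_{t-1};x_t\mid x_{t-1})\le\mathrm{MI}(\nu_{t-1};y_t,y_{t-1})=\mathrm{MI}(\nu_{t-1};\varepsilon_t)=-\tfrac12\log\det N,$$
where $N=\Sigma_1^{-1/2}\operatorname{Var}(\varepsilon_t\mid\nu_{t-1})\Sigma_1^{-1/2}$.

Because $\nu_{t-1}\in\mathbb R^d$, the matrix $I-N$ is positive semidefinite with rank at most $d$. So $\det N$ is the product of the $d$ smallest eigenvalues of $N$.

Because $\nu_{t-1}$ is a function of $y^{t-1}$, we also have $N\succeq\Sigma_1^{-1/2}\Sigma_\infty\Sigma_1^{-1/2}$. Monotonicity of eigenvalues gives $\det N\ge\prod_{i\le d}\lambda_i^{-1}$. Hence $\delta_5\le\mathcal M_d$.

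**Step 5: conclusion.** By (9) and Step 4,
$$\Delta=\mathcal I(U)-G(\theta)+\mathcal M_d\ge\delta_1+\delta_2+\delta_3+\delta_4\ge0.$$

The definition of dist applies to any two predictive densities. It is an $L^2$ distance between square roots, so it obeys the triangle inequality. Note that $\pi_0=\phi(\zeta_t)f^\theta(y_t\mid y^{t-1})$ and $\pi_3=\phi(\zeta_t)k_1$, and that $\phi$ is the true density of $\zeta_t$. Thus $\operatorname{dist}(\theta,k_1)=h(\pi_0,\pi_3)$. By (8) and the Cauchy–Schwarz inequality,
$$\operatorname{dist}(\theta,\theta_U)\le h(\pi_0,\pi_3)+\operatorname{dist}(k_1,k_2)+\operatorname{dist}(k_2,k_3)\le\sum_{i=1}^5\sqrt{\delta_i}\le2\sqrt\Delta+\sqrt{\mathcal M_d}.$$

Part (a) follows from $\Delta\ge0$ and $G(\theta_U)=\mathcal I(U)$. If $\theta$ is pseudo-true, then $G(\theta)\ge\max\mathcal I$. This gives $\Delta\le\mathcal M_d$ and $\mathcal I(U)\ge\max\mathcal I-\mathcal M_d$, which proves (b). ∎

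### Proof of Theorem 4

For a VAR(1), $\mathcal M_d=0$. By Theorem 3(a), $\theta_U$ is pseudo-true for every optimal $U$.

Conversely, let $\theta$ be pseudo-true. Theorem 3(b) gives an optimal $U$ with $\operatorname{dist}(\theta,\theta_U)=0$. The two models therefore have the same predictive variance, and their predictive means agree $\mathbb P$-almost surely.

Write the difference of the means as $\sum_{\tau\ge1}\Psi_\tau y_{t-\tau}$, with geometrically decaying coefficients. Suppose some coefficient is non-zero, and let $\Psi_k$ be the first. The covariance of the difference with the true innovation at date $t-k$ is $\Psi_k\Sigma_\infty$. This must vanish, which contradicts $\Sigma_\infty\succ0$.

The two models thus have the same prediction coefficients and the same predictive variance. They therefore have the same spectral density, and being Gaussian, they coincide. ∎
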